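# Chaos or Synchrony: Bistability in the Mean-Field Theory of Excitatory–Inhibitory Networks with Target-Specific Inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

Random recurrent networks can generate both irregular activity and collective rhythms. Martorell, Calvo, Annibale and Muñoz recently mapped these regimes for a two-population tanh network with target-specific inhibition. They placed the boundary between asynchronous chaos and coherent oscillations at the linear instability of the chaotic state. Here we prove, within the dynamical mean-field theory of their model, that this criterion misses part of the oscillatory phase.

First, for every inhibitory architecture with an oscillatory instability of the quiescent state, we consider small Gaussian initial conditions near the point where the quiescent, chaotic and oscillatory phases meet. There are two thresholds, which we determine to first order. Below the lower one, all these initial conditions lead to asynchronous chaos. Above the upper one, all those with non-zero mean converge to a stable periodic orbit. In between, each outcome occurs for an open set of them.

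Second, we construct networks in which, at a fixed disorder strength, this bistability persists for every sufficiently large mean coupling. They have strong inhibition onto excitatory cells and weak inhibition onto inhibitory cells. The range of couplings missed by the linear criterion can therefore be unbounded.

## 1. Introduction

A phase diagram is usually drawn by asking where each state loses stability. This locates a transition correctly when the new state grows continuously out of the old one. When two states compete, the outcome may depend on the history of the system, and a nonlinear analysis is needed.

For random neural networks, the reference transition is the onset of chaos found by Sompolinsky, Crisanti and Sommers (SCS) [2]. Their dynamical mean-field theory (DMFT) has been extended to several populations [3, 4] and to low-rank structure, which can generate oscillations [5]. A periodic external input can suppress the chaos [6].

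Martorell, Calvo, Annibale and Muñoz [1] combined these ingredients in an excitatory–inhibitory (E/I) network where the strength of inhibition depends on its target. They found a transition from asynchronous chaos (AC) to coherent oscillatory activity (COA), and located it through the linear stability of the mean activity in the AC state. They also reported that the oscillation suppresses chaos. Their DMFT computations do not extend into the oscillatory phase, which they explored by simulation.

This leaves a question: does the oscillatory phase begin where the chaotic one becomes unstable, and if not, how much earlier can it begin?

We give two answers. Near the triple point of the phase diagram, the oscillatory phase always begins earlier. Theorem 1 gives a lower bound on the mean coupling at which small Gaussian initial conditions can lead to oscillations, and constructs stable oscillations down to that bound, to first order. It also proves, in this regime, the suppression of chaos reported in [1]. Away from the triple point, Theorem 2 gives examples where the bistable range of mean couplings contains a half-line. Both theorems concern the DMFT initial-value problem for all times, and assume neither stationarity nor periodicity.

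Multistability is known in related settings. It occurs between symmetry-related states of low-rank networks [5], between rest and chaos for modified gain functions [7], and between chaotic states of solvable random models [8]. Sparse spiking networks can be bistable between asynchronous and oscillatory firing [9]. Oscillations in low-rank chaotic networks with adaptation are studied in [10]. To our knowledge, AC–COA bistability has not been reported for the model of [1].

Several ideas in the proofs come from elsewhere. The mechanism is mode competition through cross-saturation, familiar from Lamb's laser theory [11]. Replacing a random matrix by an operator on random variables follows the theory of infinitely wide networks [12, 13]. The estimate of the Lyapunov exponent adapts the idea of Haagerup's inequality [14] and resembles pinning by a sparse potential [15]. We also use averaging, Melnikov's method [16] and the standard argument for slowly varying linear systems [17].

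Sections 2 and 3 present the model and its DMFT. Section 4 treats the triple point, Section 5 treats strong mean coupling, and Section 6 discusses the scope of the results. The appendices contain the technical proofs.

## 2. Model definition

The network of [1] has $N$ excitatory and $N$ inhibitory units:

$$
\partial_t\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}
=-\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}
+\phi\left(g\begin{bmatrix}W^{EE}&-\beta W^{EI}\\ W^{IE}&-\delta W^{II}\end{bmatrix}
\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}\right),\qquad \phi=\tanh .
$$

The entries of the four blocks are independent Gaussians of mean $J_0/N$ and variance $J^2/N$. The mean and variance structures are

$$
\mathcal N=\begin{bmatrix}1&-\beta\\1&-\delta\end{bmatrix},\qquad
\mathcal M=\begin{bmatrix}1&\beta^2\\1&\delta^2\end{bmatrix}.
$$

We work in the region called S2 in [1], where $\mathcal N$ has complex eigenvalues with positive real part:

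$$
0<\delta<1,\qquad 4\beta>(1+\delta)^2 . \tag{S2}
$$

Let $\nu$ be the largest eigenvalue of $\mathcal M$, and put

$$
G=gJ_0,\qquad \sigma=gJ\sqrt\nu,\qquad S=\mathcal M/\nu .
$$

The quiescent state has a fluctuation-driven instability at $\sigma=1$ and an oscillatory one at $G(1-\delta)/2=1$. These lines cross at the *triple point*.

Set $\rho=\nu-\delta^2$ and $\rho'=\nu-1$. Then $\rho\rho'=\beta^2$ and $\rho>\beta>\delta$. The matrix $S$ has eigenvalues $1$ and $-\tau$, where $\tau=(\rho-1)/\nu=(\beta^2-\delta^2)/\nu^2\in(0,1)$. Its right eigenvectors and its leading left eigenvector are

$$
r=(\rho,1),\qquad r'=(-\rho',1),\qquad l=\frac{(1,\rho')}{\rho+\rho'} .
$$

Every two-component vector $f$ satisfies

$$
(Sf)_x-(Sf)_y=(\rho-1)f_y . \tag{1}
$$

## 3. Dynamical Mean-Field Description

### 3.1. Effective equations

The DMFT of [1] describes the limit $N\to\infty$ by one effective neuron per population:

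$$
\partial_tX_\alpha=-X_\alpha+\phi(z_\alpha),\qquad \alpha\in\{x,y\}. \tag{2}
$$

The inputs $z_x,z_y$ are Gaussian processes, independent of each other and of the initial condition. Their means are $\mu=G\mathcal NM$ and their covariances are $\sigma^2SC$, where

$$
M_\alpha(t)=\langle X_\alpha(t)\rangle,\qquad C_\alpha(t,s)=\langle X_\alpha(t)X_\alpha(s)\rangle .
$$

A *Gaussian datum* is an initial condition $X_\alpha(0)=M_\alpha(0)+\varsigma_\alpha\zeta_\alpha$, with $\varsigma_\alpha>0$ and independent standard Gaussians $\zeta_\alpha$. Open sets of data refer to these four parameters.

The solution is unique in law. Indeed, a coupling of two solutions at mean-square distance $d(t)$ defines, through its cross-correlations, a Gaussian coupling of their inputs. This produces a new coupling with distance at most $\mathrm{const}\int_0^td(s)\,ds$. Iteration sends the distance to zero.

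### 3.2. The DMFT as a flow

Take a probability space generated by countably many independent standard Gaussians, and let $\mathcal G\subset L^2$ be their closed linear span. Choose orthonormal $\zeta_x,\zeta_y,\zeta'_x,\zeta'_y\in\mathcal G$. Choose four linear isometries $U_{\alpha\alpha'}:L^2\to\mathcal G$ whose ranges are orthogonal to each other and to these four variables. On $\mathcal H=L^2\times L^2$ define

$$
[F,F']=\big(\langle F_xF'_x\rangle,\langle F_yF'_y\rangle\big),\qquad
(F,F')=l\cdot[F,F'],\qquad
(UF)_\alpha=\sum_{\alpha'}\sqrt{S_{\alpha\alpha'}}\,U_{\alpha\alpha'}F_{\alpha'} .
$$

The bracket extends bilinearly to complex vectors. By construction,

$$
[UF,UF']=S[F,F'], \tag{3}
$$

so $U$ is an isometry for the norm $\|F\|^2=(F,F)$. Consider the equation

$$
\partial_tX=-X+\phi(WX),\qquad WF=G\mathcal N\langle F\rangle+\sigma UF . \tag{4}
$$

By (3), $z=WX$ has the law required in (2). Thus (4) represents the DMFT solution exactly. Its vector field is smooth and globally Lipschitz on $\mathcal H$, because $W$ takes Gaussian values and all $L^p$ norms with $p<\infty$ are equivalent on Gaussian variables. Its solutions are bounded because $|\phi|\le1$.

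### 3.3. Chaotic and oscillatory solutions

An infinitesimal random perturbation, independent of the network and its state, evolves by

$$
\partial_t\,\delta X=-\delta X+\phi'(z)W\delta X,\qquad \delta X(0)=\zeta'.
$$

Its Lyapunov exponent is $\Lambda=\limsup_{t\to\infty}t^{-1}\log\|\delta X(t)\|$.

We will need an independence property. Let $\mathcal V$ be the closed space of centred $F$ with $[F,X(s)]=0$ for all $s\ge0$. If $F\in\mathcal V$, then (3) shows that $(UF)_\alpha$ is independent of $(\zeta_\alpha,z_\alpha(\cdot))$, which determines $X_\alpha(\cdot)$. Hence $U$ and $\phi'(z(t))W$ preserve $\mathcal V$. Since $\zeta'\in\mathcal V$, we have $\delta X(t)\in\mathcal V$ for all $t$.

We use the names of the phases in the following precise sense.

- A datum **leads to AC** if $M(t)\to0$ exponentially, $\liminf_{t\to\infty} t^{-1}\int_0^t\|X\|^2>0$, and $\Lambda>0$.
- A datum **leads to COA** if $X(t)$ converges to an exponentially stable periodic orbit of (4) with non-constant mean.

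In the second case the whole random variable $X(t)$ becomes periodic, so no chaotic component remains.

## 4. Phase Diagram near the Triple Point

### 4.1. The two thresholds

Approach the triple point along the line

$$
\sigma=1+\varepsilon,\qquad G(1-\delta)/2=1+k\varepsilon,\qquad \varepsilon,k>0. \tag{5}
$$

The thresholds are built from the following functions of $(\beta,\delta)$:

$$
\omega=\frac{\sqrt{4\beta-(1+\delta)^2}}{1-\delta},\qquad
\lambda_0=1+i\omega,\qquad
\chi=\frac{1+\delta+i(1-\delta)\omega}{2},
$$

$$
n=\Big(1-\frac{S}{|\lambda_0|^2}\Big)^{-1}\begin{bmatrix}\beta\\1\end{bmatrix},\qquad
\tilde n=\Big(1-\frac{S}{\lambda_0^2}\Big)^{-1}\begin{bmatrix}\chi^2\\1\end{bmatrix},\qquad
\Theta=-\frac1\omega\operatorname{Im}\frac{\bar\chi\,\tilde n_y}{\lambda_0}.
$$

With $p=(1,-\delta)/(1-\delta)$ and $w=(\rho,\rho')/(\rho+\rho')$, put

$$
c_1=2p\cdot n-\frac{\beta-\delta+(\rho-1)\Theta}{1-\delta},\qquad
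c_2=p\cdot r,\qquad c_3=2w\cdot n,\qquad c_4=w\cdot r,
$$

$$
k_-=c_1/c_3,\qquad k_+=c_2/c_4 .
$$

**Theorem 1.** *Let $(\beta,\delta)$ satisfy (S2). Then $0<k_-<k_+$. Let $k$ range over a compact subset of $(0,\infty)\setminus\{k_-,k_+\}$. There are $s_0,\varepsilon_0>0$ such that the following holds for the parameters (5) with $\varepsilon<\varepsilon_0$. Call a Gaussian datum small if $\|X(0)\|^2<s_0$.*

1. *If $k<k_-$, every small datum leads to AC.*
2. *If $k_-<k<k_+$, a non-empty open set of small data leads to AC, and another leads to COA.*
3. *If $k>k_+$, every small datum with $M(0)\ne0$ leads to COA.*

*On the periodic orbit, $\mu_y$ oscillates with amplitude $2\sqrt{k\varepsilon/c_1}\,(1+o(1))$ as $\varepsilon\to0$.*

The upper threshold is the AC–COA line of [1]. In the AC state the averaged gains are $\langle\phi'(z_\alpha)\rangle\approx1-\varepsilon r_\alpha/c_4$, and substituting them in the stability criterion of [1] gives $k=k_+$. The lower threshold cannot be seen by linearizing about that state.

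For the couplings $(\beta,\delta)=(0.5,0.25)$ simulated in [1], the formulas give $k_-\approx0.695$ and $k_+\approx1.067$. In the rescaled axes of [1], where $(1/gJ)^*=1/(1+\varepsilon)$, the bistable wedge is, to first order,

$$
1-0.305\,\varepsilon<(J_0/J)^*<1+0.067\,\varepsilon .
$$

### 4.2. Competition between the rhythm and the fluctuations

In this section and in Appendices A and C, the constants $c,C>0$ and those implied by $O(\cdot)$ are independent of $\varepsilon$.

The matrix $G\mathcal N$ has the eigenvalue $\lambda=(1+k\varepsilon)\lambda_0$, with right eigenvector $v=(\chi,1)$ and left eigenvector $\psi=(1,-\bar\chi)/(\chi-\bar\chi)$. For small $\varepsilon$ we have $|\lambda|>\sigma$, and

$$
V=(1-\sigma U/\lambda)^{-1}v
$$

satisfies $WV=\lambda V$. Decompose the state as

$$
X=\frac A\lambda V+\text{c.c.}+Y,\qquad A=\lambda\,\psi\cdot M,\qquad \langle Y\rangle=0 .
$$

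Write $A=\sqrt I\,e^{i\theta}$, $q=\|Y\|^2$ and $P=I+q\asymp\|X\|^2$. Here $I$ measures the rhythm and $q$ the remaining fluctuations.

**Lemma 1.** *For small data, $|\dot A|\le C|A|$ and $P(t)\le C\max(P(0),\varepsilon)$. Moreover, $P\le C\varepsilon$ after a time that depends on $\varepsilon$ but not on the datum.*

*On any interval $[t_0,\infty)$ where $P=O(\varepsilon)$, there are functions*

$$
a_\pm=(1+O(\sqrt\varepsilon))\,c_3I/\varepsilon,\qquad b=(1+O(\varepsilon))\,c_4q/\varepsilon
$$

*which satisfy, in the slow time $T=\varepsilon t$,*

$$
\begin{aligned}
\partial_Ta_+&\le2a_+\,(k-k_-a_+-k_+b+C\sqrt\varepsilon),\\
\partial_Ta_-&\ge2a_-\,(k-k_-a_--k_+b-C\sqrt\varepsilon),\\
\partial_Tb&\le2b\,(1-a_--b)+C\sqrt\varepsilon .
\end{aligned}\tag{6}
$$

These are inequalities for two competing species. The last is one-sided, because fluctuations of high frequency decay faster than the others. The next lemma supplies the missing direction on average.

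**Lemma 2.** *In the same setting, with $T_0=\varepsilon t_0$,*

$$
\int_{T_0}^T(a_++b)\ge(1-C\sqrt\varepsilon)(T-T_0)-C_*, \tag{7}
$$

$$
\log\|\delta X\|\ge\int_{T_0}^T(1-a_+-b-C\sqrt\varepsilon)-C_* . \tag{8}
$$

*The constant $C_*$ depends on $\varepsilon$, $t_0$ and a lower bound for $\varsigma_x,\varsigma_y$, but not on $M(0)$.*

Two further lemmas identify the possible outcomes.

**Lemma 3.** *Let $k>k_-$. There is $\eta>0$ such that, for small $\varepsilon$, any solution that eventually stays in the set $|I/\varepsilon-k/c_1|+q/\varepsilon<\eta$ converges to an exponentially stable periodic orbit.*

**Lemma 4.** *Let the parameters be arbitrary. Suppose that the solution from a Gaussian datum satisfies $\liminf t^{-1}\int_0^t\|X\|^2>0$, and that $|M(t)|/\|\delta X(t)\|\to0$ exponentially. Then $\Lambda>0$.*

Lemmas 1 and 2 are proved in Appendix A, Lemma 3 in Appendix C, and Lemma 4 in Appendix D.

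### 4.3. Proof of Theorem 1

The inequalities $0<k_-<k_+$ are proved in Appendix B.

**Decay of the mean.** If $k<k_-$, use $k_-a_++k_+b\ge k_-(a_++b)$ in the first line of (6), and then apply (7). For small $\varepsilon$ this gives $a_+(T)\le \mathrm{const}\cdot e^{-(k_--k)T}$.

If $k_-<k<k_+$, use instead $k_-a_++k_+b\ge k_+(a_++b)-k_+a_+$. Then

$$
a_+(T)\le a_+(T_0)\exp\Big(2k_+C_*-(k_+-k)(T-T_0)+2k_+\!\int_{T_0}^Ta_+\Big).
$$

If $a_+(T_0)$ is small enough, the last integral never reaches $1$, and $a_+$ decays exponentially. Since $|\dot A|\le C|A|$, this holds whenever $M(0)$ is small enough, locally uniformly in the initial variances.

**Chaos.** In both cases $a_+$ is integrable, so (7) gives $\liminf T^{-1}\int b\ge1-C\sqrt\varepsilon$. Thus the activity persists.

The last line of (6) gives $\limsup b\le1+C\sqrt\varepsilon$. By (8), $\|\delta X\|\ge\mathrm{const}\cdot e^{-C\sqrt\varepsilon\,T}$, whereas $|M|\le\mathrm{const}\cdot e^{-cT}$. Lemma 4 gives $\Lambda>0$. This proves part 1 and the first half of part 2.

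**Convergence to the rhythm.** Let $M(0)\neq0$, so that $A$ never vanishes. Put $a_*=\liminf a_-$ and $b^*=\limsup b$. Comparison with scalar logistic equations in (6) gives

$$
k_-a_*\ge k-k_+b^*-C\sqrt\varepsilon,\qquad
b^*\le(1-a_*)_++C\varepsilon^{1/4},\qquad
\limsup a_+\le\frac{k}{k_-}+C\sqrt\varepsilon . \tag{9}
$$

Suppose that $k>k_-$ and $a_*\ge1$. Then (9) shows that eventually $b=O(\varepsilon^{1/4})$ and $a_\pm=k/k_-+O(\varepsilon^{1/4})$. Lemma 3 applies, and $\mu_y=2\operatorname{Re}A$ has the stated amplitude. It remains to establish $a_*\ge1$.

If $k>k_+$ and $a_*<1$, then (9) gives

$$
(k-k_+)+(k_+-k_-)a_*\le C\varepsilon^{1/4},
$$

which is impossible for small $\varepsilon$. This proves part 3.

If $k_-<k<k_+$, choose $a_1>1$ and $b_1>0$ with $k_-a_1+k_+b_1<k$. By (6), the set $\{a_-\ge a_1,\ b\le b_1\}$ is forward invariant for small $\varepsilon$. We show that an open set of data enters it.

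Take $X(0)=\sqrt\varepsilon\,(m+\varsigma\zeta)$ with fixed $m,\varsigma$ and $c_3|\lambda_0\psi\cdot m|^2>a_1$. Then $P=O(\varepsilon)$ for all $t\geq0$. On bounded time intervals, $X/\sqrt\varepsilon$ converges to the linear flow at $\varepsilon=0$. In that flow $|A|$ is constant and $Y(t)=e^{t(U-1)}Y(0)$.

Now $Y(0)$ is an absolutely convergent sum of vectors $U^jF$, with each $F$ orthogonal to the range of $U$. For such an $F$, the vectors $U^jF$ are mutually orthogonal, so

$$
\|e^{t(U-1)}F\|^2=\|F\|^2\sum_j\big(e^{-t}t^j/j!\big)^2\longrightarrow0 .
$$

Since $e^{t(U-1)}$ is a contraction commuting with $U$, we get $Y(t)\to0$. For small $\varepsilon$, the solution therefore reaches the interior of the invariant set at a fixed time, and so do nearby solutions. This completes part 2. ∎

## 5. Bistability at Arbitrarily Strong Mean Coupling

The wedge of Theorem 1 closes at the triple point. The following construction shows that, elsewhere, the bistable range need not even be bounded.

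**Theorem 2.** *There is $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ and every sufficiently large $\beta$, depending on $\delta$, set*

$$
(gJ)^2=\frac{5}{2\beta\delta}.
$$

*There is $G_0=G_0(\beta,\delta)$ such that, for every $gJ_0\ge G_0$, a non-empty open set of Gaussian data leads to AC and another leads to COA.*

The proof is in Appendix E. It rests on a comparison of two gains.

Put $\gamma=(gJ)^2\beta$. For large $\beta$ the inhibitory neurons respond almost linearly. At strong mean coupling, small perturbations of the mean then decay if the excitatory gain stays below $\delta$. Along the asynchronous solutions we bound this gain by $3\sqrt{2/\pi}/\gamma$ at all times. These solutions therefore survive if $\gamma\delta>2.4$.

The rhythm drives the excitatory neurons into saturation and lowers their time-averaged gain to about $\delta/3$. Fluctuations around it decay when $\gamma$ times this gain is below one, that is, when $\gamma\delta<3$. The choice $\gamma\delta=5/2$ meets both conditions, and neither involves $J_0$.

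## 6. Discussion and Conclusions

The linear stability line of [1] marks where chaos stops resisting a small collective perturbation. A fully developed rhythm can survive at weaker mean coupling, because it lowers the gain available to the fluctuations. Near the triple point, for small Gaussian data, the boundary can be moved from $k_+$ down to $k_-$ and, to first order, no further. In the networks of Theorem 2, no increase of the mean coupling beyond $G_0$ removes the chaotic solutions, although a stable rhythm is present throughout.

The same competition accounts for the suppression of chaos near the triple point. Just above $k_+$, a small mean grows until the rhythm is as large, in order of magnitude, as the fluctuations it replaces. Those fluctuations then disappear. This predicts hysteresis when $J_0$ is swept slowly up and down in a large network.

The results have three limitations. They concern the DMFT, in which $N\to\infty$ precedes $t\to\infty$, so they do not exclude rare switches at finite $N$. Theorem 1 is local in both parameters and state, and does not exclude chaotic oscillations at higher gain. Finally, the thresholds for $\delta$, $\beta$ and $G$ in Theorem 2 are not explicit.

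## Appendix A. Derivation of the Competition Inequalities

### A.1. Nearly invariant vectors

For real $F\in\mathcal H$ and $d=\|F-UF\|$, we claim that

$$
[F,V]=O(d),\qquad [UF,V]=O(d),\qquad [UF,UF]=\|F\|^2r+O(d\|F\|). \tag{A1}
$$

Since $V=v+(\sigma/\lambda)UV$ and $[UF,v]=0$, equation (3) gives

$$
(1-\sigma S/\lambda)[F,V]=[F-UF,V].
$$

The matrix on the left has a bounded inverse, which proves the first two estimates. Likewise $(1-S)[F,F]=[F-UF,F+UF]$. The vector $[F,F]-\|F\|^2r$ is annihilated by $l$, so it is a multiple of $r'$. This proves the third.

### A.2. Proof of Lemma 1

Put $R(z)=\phi(z)-z$ and $\Pi F=F-2\operatorname{Re}\big((\psi\cdot\langle F\rangle)V\big)$. We have $z=AV+\text{c.c.}+\sigma UY$ and $\mu=Av+\text{c.c.}$ Equation (4) becomes

$$
\dot A=(\lambda-1)A+\lambda\,\psi\cdot\langle R(z)\rangle,\qquad
\dot Y=(\sigma U-1)Y+\Pi R(z). \tag{A2}
$$

Let $D=\|Y-UY\|^2\le4q$ and $\mathcal E=\sqrt{PD}+\varepsilon P+P^2$. By (3) and $|\chi|^2=\beta$, we have $[V,\bar V]=n+O(\varepsilon)$ and $[V,V]=\tilde n+O(\varepsilon)$. Hence (A1) gives

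$$
\langle z_\alpha^2\rangle=I\,N_\alpha(\theta)+q\,r_\alpha+O(\mathcal E),\qquad
N_\alpha(\theta)=2n_\alpha+2\operatorname{Re}(\tilde n_\alpha e^{2i\theta}). \tag{A3}
$$

**The amplitude.** The function $R(z)+z^3/3$ is odd and has derivative $O(z^4)$. Since $z_\alpha$ is Gaussian,

$$
\langle R(z_\alpha)\rangle=-\mu_\alpha\Big(\langle z_\alpha^2\rangle-\tfrac23\mu_\alpha^2+O(P^2)\Big).
$$

It follows that $|\dot A|\le C|A|$, that $\dot\theta=\omega+O(\varepsilon+P)$, and that

$$
\dot I=2I\big(k\varepsilon-IF_1(\theta)-qF_2(\theta)+O(\mathcal E)\big).
$$

If $A\equiv0$, we set $\theta=\omega t$. The coefficients are

$$
\begin{aligned}
F_1&=\operatorname{Re}\sum_\alpha\lambda_0\psi_\alpha(v_\alpha+\bar v_\alpha e^{-2i\theta})\Big(N_\alpha-\tfrac23(v_\alpha e^{i\theta}+\text{c.c.})^2\Big),\\
F_2&=\operatorname{Re}\sum_\alpha\lambda_0\psi_\alpha(v_\alpha+\bar v_\alpha e^{-2i\theta})\,r_\alpha .
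\end{aligned}
$$

The identities $\operatorname{Im}(\lambda_0\chi)=\omega$ and $\operatorname{Im}(\lambda_0\bar\chi)=\delta\omega$ give $\operatorname{Re}(\lambda_0\psi_\alpha v_\alpha)=p_\alpha$. Thus $F_2$ has average $c_2$ over $\theta$, and $F_1$ has average

$$
2p\cdot n-\frac{2(\beta-\delta)}{1-\delta}+\frac{\operatorname{Im}[\lambda_0\bar\chi(\tilde n_x-\tilde n_y)]}{(1-\delta)\omega}.
$$

By (1), $\tilde n_x-\tilde n_y=\chi^2-1+(\rho-1)\tilde n_y/\lambda_0^2$. The last numerator is therefore $\omega[\beta-\delta-(\rho-1)\Theta]$, and the average is $c_1$.

**The fluctuations.** We have $(Y,(\sigma U-1)Y)=\varepsilon q-\sigma D/2$. By (A1),

$$
(Y,\Pi R)=(UY,R)+O(P^{3/2}\sqrt D).
$$

Gaussian integration by parts and (A1) give

$$
\langle(UY)_\alpha R(z_\alpha)\rangle=[UY,z]_\alpha\,\langle R'(z_\alpha)\rangle
=-q\,r_\alpha\langle z_\alpha^2\rangle+O(P\mathcal E).
$$

Since $w_\alpha=l_\alpha r_\alpha$, we obtain

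$$
\dot q=2q\big(\varepsilon-IF_3(\theta)-c_4q\big)-\sigma D+O(P\mathcal E),
$$

where $F_3=\sum_\alpha w_\alpha N_\alpha$ has average $c_3$.

**Averaging.** Let $H_j$ be periodic with $\omega H_j'=F_j-c_j$. Put

$$
I_1=Ie^{2IH_1+2qH_2},\qquad q_1=qe^{2IH_3}.
$$

Because $|\dot I|+|\dot q|=O(\mathcal E)$, differentiation removes the oscillating terms. Young's inequality absorbs the error $P^{3/2}\sqrt D$. For small $P$ this gives

$$
\begin{aligned}
\dot I_1&=2I_1\big(k\varepsilon-c_1I-c_2q+O(\mathcal E)\big),\\
\dot q_1&\le2q_1(\varepsilon-c_3I-c_4q)-D/2+C(\varepsilon P^2+P^3).
\end{aligned}\tag{A4}
$$

All four $c_j$ are positive; for $c_1$ this is shown in Appendix B. Thus $P_1=I_1+q_1$ obeys $\dot P_1\le C\varepsilon P_1-cP_1^2$ while $P$ is below a fixed constant. This proves the bounds on $P$.

Now suppose that $P=O(\varepsilon)$. Then $D/2\le-\dot q_1+C\varepsilon^2$. For any fixed constant $C'$, Young's inequality gives

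$$
C'\mathcal E\le-\dot q_1/\sqrt\varepsilon+O(\varepsilon^{3/2}). \tag{A5}
$$

Define $a_\pm=(c_3I_1/\varepsilon)e^{\pm q_1/\sqrt\varepsilon}$ and $b=c_4q_1/\varepsilon$. Equations (A4) and (A5) give (6). ∎

### A.3. Proof of Lemma 2

Let $\kappa=1-\varepsilon^2$, $\Phi=(1-\kappa U)^{-1}\zeta$ and $f(t)=[X(t),\Phi]$. The vector $\Phi=\zeta+\kappa U\Phi$ is centred Gaussian. Integration by parts and (3) give the exact equation

$$
\dot f=(\sigma\kappa\,\Gamma S-1)f,\qquad
\Gamma=\operatorname{diag}\langle\phi'(z_\alpha)\rangle,\qquad f(0)=(\varsigma_x,\varsigma_y). \tag{A6}
$$

In particular, $f$ has positive entries and $f(t_0)\ge e^{-t_0}f(0)$.

For $t\ge t_0$ we have $\Gamma_{\alpha\alpha}=1-\langle z_\alpha^2\rangle+O(\varepsilon^2)$. The normalized vector $\hat f=f/(l\cdot f)$ therefore obeys $\partial_t\hat f=(S-1)\hat f+O(\varepsilon)$. Hence $\hat f=r+O(\varepsilon+e^{-(t-t_0)})$, and

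$$
\partial_t\log(l\cdot f)=\varepsilon-\sum_\alpha w_\alpha\langle z_\alpha^2\rangle+O(\varepsilon^2+\varepsilon e^{-(t-t_0)}).
$$

By (A3), the sum equals $c_3I+c_4q+\partial_t(IH_3)+O(\mathcal E)$. Integrating and using (A5),

$$
\log\frac{l\cdot f(t)}{l\cdot f(t_0)}=\int_{T_0}^T(1-a_+-b)+O\big(\sqrt\varepsilon\,(1+T-T_0)\big). \tag{A7}
$$

Since $l\cdot f\le\|X\|\|\Phi\|$ is bounded, (7) follows.

Next let $\Phi'=(1-\kappa U)^{-1}\zeta'\in\mathcal V$. By the independence property of Section 3.3, $[\delta X,\Phi']$ solves the same equation (A6), with initial value $(1,1)$. It therefore satisfies (A7), and the Cauchy–Schwarz inequality gives (8). ∎

## Appendix B. Ordering of the Thresholds

Put $\Omega=1+\omega^2>1$. Expanding in the eigenvectors of $S$ gives

$$
\frac{(\rho+\rho')\,n}{\Omega}=\frac{\beta+\rho'}{\Omega-1}\,r+\frac{\rho-\beta}{\Omega+\tau}\,r', \tag{B1}
$$

$$
(\rho+\rho')\frac{\bar\chi\tilde n_y}{\lambda_0}
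=\frac{\lambda_0(\beta\chi+\rho'\bar\chi)}{\lambda_0^2-1}+\frac{\lambda_0(\rho\bar\chi-\beta\chi)}{\lambda_0^2+\tau}.
$$

For real $u$,

$$
\frac{\lambda_0}{\lambda_0^2-u}=\frac{\Omega\bar\lambda_0-u\lambda_0}{(\Omega+u)^2-4u}.
$$

Taking imaginary parts with the identities of Appendix A.2, we find

$$
(\rho+\rho')\Theta=\frac{\beta(\delta\Omega+1)+\rho'(\Omega+\delta)}{(\Omega-1)(\Omega+3)}
+\frac{(\rho-\beta)(\Omega-\delta\tau)+\beta(1-\delta)(\Omega+\tau)}{(\Omega-\tau)^2+4\tau}. \tag{B2}
$$

**Proof that $k_-<k_+$.** Every term of (B2) is positive. Hence $c_1<2p\cdot n$ and $k_-<(p\cdot n)/(w\cdot n)$. On positive vectors $f$, the ratio $(p\cdot f)/(w\cdot f)$ increases with $f_x/f_y$. The vector $n$ is positive, and (B1) gives $n_x/n_y<\rho=r_x/r_y$. Thus $k_-<k_+$.

**Proof that $k_->0$.** The last denominator in (B2) is at least $(\Omega-\tau)^2+4\tau^2\ge(\Omega+\tau)^2/2$. Therefore

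$$
(\rho+\rho')\Theta\le\frac{\rho'}{\Omega-1}+\frac{2(\rho-\beta)}{\Omega+\tau}
+\beta\left[\frac{\delta\Omega+1}{\Omega(\Omega-1)}+\frac{2(1-\delta)}{\Omega}\right].
$$

The bracket is at most $2/(\Omega-1)$, because $\delta(2-\Omega)\le1$. Comparison with (B1) gives $\Theta\le2n_y/\Omega$.

The vector $e=n-(\beta,1)=Sn/\Omega$ is positive, and (1) gives $e_x-e_y=(\rho-1)n_y/\Omega$. Consequently

$$
(1-\delta)c_1=\beta-\delta+2(e_x-\delta e_y)-(\rho-1)\Theta>\beta-\delta>0 .\qquad∎
$$

## Appendix C. Stability of the Periodic Orbit

We prove Lemma 3. Write $A=\sqrt\varepsilon\,ue^{i\theta}$ and $Y=\sqrt\varepsilon\,\hat Y$. Put $u_*=\sqrt{k/c_1}$ and $B=e^{i\theta}V+\text{c.c.}$ In these variables, (A2) involves $R_\varepsilon(z)=\varepsilon^{-3/2}R(\sqrt\varepsilon z)$ evaluated at $uB+\sigma U\hat Y$. This function satisfies

$$
R_\varepsilon=-z^3/3+O(\varepsilon|z|^5),\qquad R_\varepsilon'=-z^2+O(\varepsilon z^4),\qquad |R_\varepsilon''|\le2|z| .
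$$

Work in the ball of radius $2\eta_1$ about $(u_*,0)$, with $\eta_1$ small. There $\dot\theta=\omega+O(\varepsilon)$, so we may use $\theta$ as time:

$$
\omega\,\partial_\theta(u,\hat Y)=\big(0,(U-1)\hat Y\big)+\varepsilon\,\mathcal F_\varepsilon(\theta,u,\hat Y).
$$

The field $\mathcal F_\varepsilon$ is bounded. Its derivative in $(u,\hat Y)$ differs by $O(\eta_1+\varepsilon)$ from that of $\mathcal F_0$ at $(u_*,0)$.

Let $(h,F)$ be a tangent vector, with $\mathcal Q=h^2+\|F\|^2$ and $d=\|F-UF\|$. For $\xi=(UF)_\alpha$, Gaussian integration by parts and (A1) give

$$
\langle\xi B_\alpha^2\rangle=O(d),\qquad \langle\xi B_\alpha^3\rangle=O(d),\qquad
\langle\xi^2B_\alpha^2\rangle=r_\alpha\|F\|^2\langle B_\alpha^2\rangle+O(d\|F\|).
$$

Also $(F,(U-1)F)=-d^2/2$, and $(F,\Pi F')=(UF,F')+O(d\|F'\|)$ for any $F'$. The linearized equations therefore give

$$
\begin{aligned}
\tfrac\omega2\,\partial_\theta h^2&=\varepsilon\,(k-3u_*^2F_1)\,h^2+\mathrm{err},\\
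\tfrac\omega2\,\partial_\theta\|F\|^2&=-d^2/2+\varepsilon\,(1-u_*^2F_3)\,\|F\|^2+\mathrm{err},
\end{aligned}
$$

with $|\mathrm{err}|\le C\varepsilon\big(d\sqrt{\mathcal Q}+(\eta_1+\varepsilon)\mathcal Q\big)$.

The two periodic coefficients have averages $-2k$ and $1-k/k_-$, both negative. Remove their oscillating parts by periodic integrating factors of size $1+O(\varepsilon)$, equal to $1$ at $\theta=0$. Add the two equations, and absorb $C\varepsilon d\sqrt{\mathcal Q}$ using the term $-d^2/2$. For small $\eta_1$ and $\varepsilon$, we get $\mathcal Q(2\pi)\le e^{-c\varepsilon}\mathcal Q(0)$.

A solution starting in the ball of radius $\eta_1$ stays in the ball of radius $2\eta_1$ for one period, because $e^{t(U-1)}$ is a contraction. The period map is thus a strict contraction on the smaller ball. If an orbit eventually stays within distance $\eta_1/2$ of the centre, its iterates form a Cauchy sequence. They converge to an interior fixed point, which is exponentially stable. Choosing $\eta$ small in terms of $\eta_1$ proves the lemma. ∎

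## Appendix D. Positivity of the Lyapunov Exponent

We prove Lemma 4 by comparing the kernel that propagates perturbations with a smaller kernel that propagates the activity itself. Here constants may depend on the parameters and on the solution.

### D.1. Two kernels

Let $K_\alpha(t,s)=\langle\phi'(z_\alpha(t))\phi'(z_\alpha(s))\rangle$. Let $\tilde z=z-\mu$, and let $\tilde z^*$ be an independent copy of this process. Define

$$
K^u_\alpha(t,s)=\Big\langle\phi'(\tilde z_\alpha(t))\,\phi'\big(u\tilde z_\alpha(s)+\sqrt{1-u^2}\,\tilde z^*_\alpha(s)\big)\Big\rangle,
$$

$$
\tilde K_\alpha(t,s)=e^{-2|\mu_\alpha(t)|-2|\mu_\alpha(s)|}\int_0^1K^u_\alpha(t,s)\,du .
$$

The Hermite expansion shows that $\tilde K_\alpha$ is positive semidefinite. With $\Delta=\langle\tilde z_\alpha(t)\tilde z_\alpha(s)\rangle$, the Gaussian covariance identity reads

$$
\langle\phi(\tilde z_\alpha(t))\phi(\tilde z_\alpha(s))\rangle=\Delta\int_0^1K^u_\alpha\,du . \tag{D1}
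$$

Furthermore, $\partial_uK^u_\alpha=\Delta\langle\phi''\phi''\rangle\ge0$. Indeed, $\phi''$ is odd and has one sign on $(0,\infty)$, so the last average has the sign of $\Delta$. Since $\phi'(\mu+z)\ge e^{-2|\mu|}\phi'(z)$, we obtain the pointwise bounds $0\le\tilde K\le K\le1$.

Call an integer $j$ *active* if $\|X(j)\|\ge c_0$. The solution is bounded and $\|\dot X\|\le C\|X\|$. By the first hypothesis, for small $c_0$ the active integers have lower density at least $3d$, for some $d>0$.

At $t=s$, the monotonicity in $u$ is strict whenever $X(t)\ne0$. By uniform continuity,

$$
\iint_{[j,j+1]^2}(K_\alpha-\tilde K_\alpha)\ge c\qquad\text{for every active }j . \tag{D2}
$$

### D.2. Series expansions

For an interval $\mathcal I$, define

$$
p_m^K(\mathcal I)=\int_{\substack{t_1<\dots<t_m\\ s_1<\dots<s_m}}\ \sum_{\alpha_0,\dots,\alpha_m}\ \prod_{i=1}^m\sigma^2K_{\alpha_i}(t_i,s_i)\,S_{\alpha_i\alpha_{i-1}},
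$$

where all times lie in $\mathcal I$ and $p_0^K=2$. Define $p_m^{\tilde K}$ likewise, and put

$$
Z^K(\mathcal I)=e^{-2|\mathcal I|}\sum_mp_m^K(\mathcal I),\qquad
\mathcal A(\mathcal I)=e^{-|\mathcal I|}\sum_m\sqrt{p_m^{\tilde K}(\mathcal I)} .
$$

By the independence property of Section 3.3, $Q(t,s)=e^{t+s}[\delta X(t),\delta X(s)]$ solves

$$
Q_\alpha(t,s)=1+\int_0^t\!\!\int_0^s\sigma^2K_\alpha\,(SQ)_\alpha .
$$

Iterating this equation gives $\|\delta X(t)\|^2\asymp Z^K([0,t])$. In particular, $\|\delta X(t)\|\ge ce^{-t}$.

For adjacent intervals $\mathcal I,\mathcal I'$ we have

$$
Z^K(\mathcal I\cup\mathcal I')\ge cZ^K(\mathcal I)Z^K(\mathcal I'),\quad
\mathcal A(\mathcal I\cup\mathcal I')\le C\mathcal A(\mathcal I)\mathcal A(\mathcal I'),\quad
\mathcal A(\mathcal I)^2\le C(1+|\mathcal I|)Z^{\tilde K}(\mathcal I). \tag{D3}
$$

To see this, note that $S$ has positive entries. The integrand of a concatenated sequence is therefore comparable to the product of the two integrands, with constants independent of their lengths.

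- For the first inequality, keep only configurations with equally many $t_i$ and $s_i$ in $\mathcal I$.
- For the second, the integrand is a positive semidefinite kernel on the simplex of ordered times. Thus $\sqrt{p_m^{\tilde K}}$ is a seminorm of the indicator of that simplex. Split the simplex by the number of times in $\mathcal I$ and use the triangle inequality.
- For the third, use $\sqrt{p_m^{\tilde K}}\le\sqrt2\,(C|\mathcal I|)^m/m!$. The terms with $m>2eC|\mathcal I|$ have bounded sum. Apply Cauchy–Schwarz to the others.

We next show that

$$
\|X(t)\|\le C\mathcal A([0,t])+C\int_0^t|M(s)|\,\mathcal A([s,t])\,ds . \tag{D4}
$$

Represent $\tilde K_\alpha$ as the Gram kernel of vectors $e_\alpha(t)$ in an auxiliary Hilbert space. By (D1), the families $e_\alpha(t)\otimes\tilde z_\alpha(t)$ and $e^{-2|\mu_\alpha(t)|}\phi(\tilde z_\alpha(t))$ have the same Gram kernel. A single linear contraction $\mathcal T_\alpha$ therefore maps the first family to the second. Hence

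$$
\dot X=-X+\mathcal L(t)X+O(|M|),\qquad
(\mathcal L(t)F)_\alpha=\mathcal T_\alpha\big(e_\alpha(t)\otimes\sigma(UF)_\alpha\big).
$$

Contractions decrease Gram kernels in the positive semidefinite order, and multiplication by $\tilde K_\alpha$ preserves that order. By (3) and induction on $m$,

$$
\Big\|\int_{s<t_1<\dots<t_m<t}\mathcal L(t_m)\cdots\mathcal L(t_1)F\Big\|^2\le C\,p_m^{\tilde K}([s,t])\,\|F\|^2 .
$$

Duhamel's formula now gives (D4).

### D.3. An exponential gain

We claim that, for large $t$ and $0\le s\le dt$,

$$
Z^K([s,t])\ge c\,e^{ct}\,\mathcal A([s,t])^2 . \tag{D5}
$$

Expand each factor as $K=\tilde K+(K-\tilde K)$. All resulting terms are non-negative. Select $h\ge1$ unit intervals $[j,j+1]\subset[s,t]$ with $j$ active. They leave $h+1$ gaps, possibly empty.

Keep the terms that have one factor $K-\tilde K$ with both times in each selected interval, and in which every other factor is $\tilde K$ with both times in a common gap. Different selections give disjoint sets of terms. By (D2) and (D3), one selection contributes at least

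$$
c^{h}\prod_{\text{gaps}}Z^{\tilde K}(\text{gap})\ \ge\ (c')^{h}\,\mathcal A([s,t])^2\prod_{\text{gaps}}\frac1{1+|\text{gap}|}.
$$

Divide time into blocks of a large integer length $L$. Call a block good if it lies in $[s,t]$ and contains at least $dL/2$ active integers. For large $t$, the interval $[s,t]$ contains at least $dt$ active integers, so it contains $m\ge dt/(3L)$ good blocks. We select two active integers in each good block.

If a good block has active integers $j_1<\dots<j_\ell$, then $\sum_a(j_{a+i}-j_a)\le iL$. By Cauchy–Schwarz,

$$
\sum_{a<a'}\frac1{j_{a'}-j_a}\ge\sum_{1\le i\le\ell/2}\frac{(\ell-i)^2}{iL}\ge cL\log L .
$$

This accounts for the gaps inside the selected pairs. For the other $m+1$ gaps, the numbers $1+|\text{gap}|$ sum to at most $t$. Their product is therefore at most $(3L/d)^{m+1}$. Summing over selections,

$$
Z^K([s,t])\ge\frac cL\,(c\log L)^m\,\mathcal A([s,t])^2,
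$$

with $c$ independent of $L$. Fixing $L$ with $c\log L>2$ proves (D5).

Finally, the second hypothesis gives $|M(s)|\le Ce^{-cs}Z^K([0,s])^{1/2}$. Insert this in (D4). For the initial term and for $s\le dt$, use (D5). For $s>dt$, use the last inequality of (D3) and $Z^{\tilde K}\le Z^K$. The first inequality of (D3) then gives

$$
\|X(t)\|\le Ce^{-ct}\,\|\delta X(t)\|
$$

for large $t$. Evaluating at active integers yields $\Lambda>0$. ∎

## Appendix E. Proof of Theorem 2

Put $j=gJ$ and $\gamma=j^2\beta=5/(2\delta)$. We first choose $\delta$ small, then $\beta$ large, so that $j$ is small, and finally $G$ large.

### E.1. The periodic orbit

Use the variables $\mu$ and $Y=X-M$, and the fast time $Gt$. With $\epsilon=1/G$, equation (4) reads

$$
\mu'=\mathcal N\langle\phi(z)\rangle-\epsilon\mu,\qquad
Y'=\epsilon\big(-Y+\phi(z)-\langle\phi(z)\rangle\big),\qquad
z=\mu+\sigma U(Y+\epsilon\mathcal N^{-1}\mu).
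$$

This system is smooth in $(\mu,Y,\epsilon)$. At $\epsilon=0$ and $Y=0$ it reduces to the planar system $\mu'=\mathcal N\phi(\mu)$.

**The planar cycle.** Put $\kappa=\beta^{-1/2}$ and $\mu=(u_1,-\kappa u_2)$. After rescaling time,

$$
\dot u_1=\phi(\kappa u_2)/\kappa+\kappa\phi(u_1),\qquad
\dot u_2=-\phi(u_1)-\delta\phi(\kappa u_2).
$$

At $\kappa=0$ the energy $E=u_2^2/2+\log\cosh u_1$ is conserved. On compact intervals of positive energies, the return map is $E\mapsto E+\kappa\mathcal D(E)+O(\kappa^2)$ in $C^1$, where

$$
\mathcal D(E)=\oint\big(\phi(u_1)^2-\delta u_2^2\big)dt
=\iint_{\text{interior}}\big(\phi'(u_1)-\delta\big)\,du_1du_2 .
$$

The second form follows from the divergence theorem, and gives $\mathcal D'(E)=\oint(\phi'(u_1)-\delta)\,dt$.

As $E\to\infty$, the relation $\log\cosh u=|u|+O(1)$ gives a period asymptotic to $4\sqrt{2E}$ and a time average $\overline{u_2^2}\sim2E/3$. Each of the two passages through $u_1=0$ contributes asymptotically $2/\sqrt{2E}$ to $\oint\phi'\,dt$. Hence $\overline{\phi'(u_1)}\sim1/(2E)$.

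Since $\phi^2=1-\phi'$, for small $\delta$ the function $\mathcal D$ has a zero at $E\sim3/(2\delta)$. There $\overline{\phi'(u_1)}\sim\delta/3$, so $\mathcal D'<0$. For large $\beta$, the planar system thus has a hyperbolic attracting cycle. Its time-averaged gains $\bar\Gamma_\alpha=\overline{\phi'(\mu_\alpha)}$ satisfy

$$
\gamma\bar\Gamma_x<0.9,\qquad \bar\Gamma_y\le1,
$$

because $\gamma\delta/3=5/6$.

**Stability in the full space.** Let $\bar\Gamma=\operatorname{diag}(\bar\Gamma_x,\bar\Gamma_y)$. The Perron eigenvalue of $j^2\bar\Gamma^2\mathcal M$ is at most $j^2+\gamma\bar\Gamma_x\bar\Gamma_y<1$. Weight the two populations by its left Perron vector. By (3), the operator $\sigma\bar\Gamma U$ has norm less than one in the resulting norm $\|\cdot\|_*$.

Take a section transverse to the planar cycle, with a coordinate $u$ that vanishes on the cycle. The return map of the full system has the smooth form

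$$
(u,Y)\mapsto\big(\mathcal P(u,Y,\epsilon),\ Y+\epsilon\,\mathcal R(u,Y,\epsilon)\big),
$$

with $\mathcal P(0,0,0)=0$ and $\mathcal R(u,0,0)=0$. At the origin, $|\partial_u\mathcal P|<1$. Also $\partial_Y\mathcal P=0$, because $UY$ is centred. Finally, $\partial_Y\mathcal R=t_*(\sigma\bar\Gamma U-1)$, where $t_*$ is the period in fast time.

Taylor's formula shows that the box $|u|,\|Y\|_*\le\eta$ maps into itself for small $\eta$ and $\epsilon\ll\eta$. On this box, with $\eta'=\eta+\epsilon$, the derivative satisfies

$$
\begin{aligned}
|\delta u_{\rm new}|&\le(1-c)|\delta u|+C\eta'\|\delta Y\|_*,\\
\|\delta Y_{\rm new}\|_*&\le C\epsilon\eta'|\delta u|+(1-c\epsilon)\|\delta Y\|_* .
\end{aligned}
$$

The map is therefore a strict contraction for the norm $\epsilon|\delta u|+\|\delta Y\|_*$. Its fixed point gives an exponentially stable periodic orbit for every large $G$. The basin is open, and contains the Gaussian data with small variances and with $\mu(0)$ at the point $u=0$ of the section.

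### E.2. The chaotic solutions

Here norms of single components are $L^2$ norms, and we write $X=(x,y)$. Put $\hat y=y/j$. The inputs are

$$
z_x=\mu_x+\gamma\xi,\qquad \xi=U_{xy}\hat y+(j/\gamma)U_{xx}x,\qquad
z_y=\mu_y+j\,(U_{yx}x+\delta U_{yy}y).
$$

Let $h(t)=te^{-t}$. Its autocorrelation is $(1+|s|)e^{-|s|}/4\ge(1-s^2/2)/4$. Hence

$$
\int_0^\infty\!\!\int_0^\infty h(s)h(s')\,(1-2|s-s'|)_+\,ds\,ds'\ge\frac{47}{384}>0.12 .
$$

Fix $t_1$ such that the integral over $[0,t_1]^2$ exceeds $0.12$. Take data with $0<\varsigma_x<1/2$, with $e^{t_1}<\varsigma_y/j<2e^{t_1}$, and with sufficiently small means. We prove that, for all $t\ge0$,

$$
\|\xi(t)\|\ge\tfrac13,\qquad |\mu(t)|\le\eta\,e^{-t}. \tag{E1}
$$

Here $\eta\le j^2$ is small enough that the second bound implies $|M_\alpha(t)|\le\varsigma_\alpha e^{-t}/2$. Both bounds are strict at $t=0$. By continuity, it suffices to assume them on a closed interval starting at $0$ and to prove that they are strict there.

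**Step 1: the autocorrelations are positive.** Equation (2) gives

$$
C_\alpha(t,s)=M_\alpha(t)M_\alpha(s)+\varsigma_\alpha^2e^{-t-s}
+\int_0^t\!\!\int_0^se^{-(t-t')-(s-s')}\operatorname{Cov}\big(\phi(z_\alpha(t')),\phi(z_\alpha(s'))\big).
$$

The first two terms have a strictly positive sum. As long as $C_x,C_y\ge0$, the inputs have non-negative covariances. The integrand is then non-negative, by the Gaussian covariance identity and $\phi'>0$. Continuation over growing squares shows that $C_x,C_y>0$ throughout. In particular, $\langle\xi(s)\xi(s')\rangle\ge0$.

**Step 2: the variance stays large.** We have $\|x\|\le1$, and $\|\phi(z_y)\|\le\|z_y\|$ gives $\|\hat y\|=O(1)$. It follows that

$$
\phi(z_y)/j=U_{yx}x+O(j),\qquad \|\dot\xi+\xi\|\le1+O(j),\qquad
\|\phi(z_x)-\operatorname{sgn}\xi\|=O(\gamma^{-1/2}),
$$

with absolute implied constants. Integrating the two equations (2) in turn,

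$$
\hat y(t)=e^{-t}\hat y(0)+U_{yx}\Big[h(t)x(0)+\int_0^th(t-s)\operatorname{sgn}\xi(s)\,ds\Big]+O(j+\gamma^{-1/2}). \tag{E2}
$$

The three main terms are mutually orthogonal.

The unit vector $\xi/\|\xi\|$ moves with speed at most $\|\dot\xi+\xi\|/\|\xi\|\le3+O(j)<\pi$. By Step 1, the angle between $\xi(s)$ and $\xi(s')$ is also at most $\pi/2$. The Gaussian sign formula gives

$$
\langle\operatorname{sgn}\xi(s)\operatorname{sgn}\xi(s')\rangle
=1-\frac2\pi\,\angle\big(\xi(s),\xi(s')\big)\ge(1-2|s-s'|)_+ .
$$

For $t\ge t_1$, the integral in (E2) thus has squared norm at least $0.12$. For $t\le t_1$, the first term has norm at least $1$. In both cases

$$
\|\xi(t)\|\ge\|\hat y(t)\|\ge\sqrt{0.12}-O(j+\gamma^{-1/2})>\tfrac13 .
$$

**Step 3: the mean decays.** Let $\Gamma_\alpha(t)=\langle\phi'(z_\alpha-\mu_\alpha)\rangle$. Since $\phi$ is odd,

$$
\dot\mu=-\mu+G\big(\mathcal B(t)\mu+O(|\mu|^3)\big),\qquad
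\mathcal B=\mathcal N\operatorname{diag}(\Gamma_x,\Gamma_y).
$$

Bounding the Gaussian density by its maximum and using $\int\phi'=2$, we get

$$
\Gamma_x\le\frac{\sqrt{2/\pi}}{\gamma\|\xi\|}\le\frac{3\sqrt{2/\pi}}{\gamma}<0.96\,\delta .
$$

Also $\Gamma_x\ge c/\gamma$ and $\Gamma_y\ge0.99$. Thus $\operatorname{tr}\mathcal B\le-0.03\,\delta$, and $\det\mathcal B=(\beta-\delta)\Gamma_x\Gamma_y$ is bounded below by a positive constant.

The matrices $\mathcal B(t)$ therefore lie in a compact set of stable matrices. They are Lipschitz in $t$, because $\dot x$ and $\dot y$ are bounded in $L^2$. Neither the compact set nor the Lipschitz constant depends on $G$.

Let $\mathsf L(t)$ solve $\mathsf L\mathcal B+\mathcal B^T\mathsf L=-1$. This matrix is positive definite, and the bounds on $\mathsf L$, $\mathsf L^{-1}$ and $\dot{\mathsf L}$ do not depend on $G$. For small $\eta$ and all large $G$,

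$$
\partial_t(\mu^T\mathsf L\mu)\le-(G/2-C)|\mu|^2\le-4\,\mu^T\mathsf L\mu .
$$

Hence $|\mu(t)|\le C|\mu(0)|e^{-2t}$. For small enough $M(0)$, the second bound in (E1) is strict. This proves (E1) for all times.

The first bound in (E1) keeps $\|X\|$ away from zero. Moreover, $|M|=O(e^{-2t})$, while $\|\delta X\|\ge ce^{-t}$ by Appendix D.2. Lemma 4 gives $\Lambda>0$, so these data lead to AC. ∎

## References

[1] C. Martorell, R. Calvo, A. Annibale, M. A. Muñoz, From chaos to synchrony in recurrent excitatory–inhibitory networks with target-specific inhibition, arXiv:2605.14916 (2026).

[2] H. Sompolinsky, A. Crisanti, H.-J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. 61 (1988) 259.

[3] J. Kadmon, H. Sompolinsky, Transition to chaos in random neuronal networks, Phys. Rev. X 5 (2015) 041030.

[4] J. Aljadeff, M. Stern, T. Sharpee, Transition to chaos in random networks with cell-type-specific connectivity, Phys. Rev. Lett. 114 (2015) 088101.

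[5] F. Mastrogiuseppe, S. Ostojic, Linking connectivity, dynamics, and computations in low-rank recurrent neural networks, Neuron 99 (2018) 609.

[6] K. Rajan, L. F. Abbott, H. Sompolinsky, Stimulus-dependent suppression of chaos in recurrent neural networks, Phys. Rev. E 82 (2010) 011903.

[7] D. Pazó, Discontinuous transition to chaos in a canonical random neural network, arXiv:2405.14607 (2024).

[8] S. J. Fournier, P. Urbani, High-dimensional random dynamical systems: co-existence of chaotic attractors, phase transitions, and response to periodic drive, arXiv:2511.09679 (2025).

[9] M. di Volo, M. Segneri, D. S. Goldobin, A. Politi, A. Torcini, Coherent oscillations in balanced neural networks driven by endogenous fluctuations, Chaos 32 (2022) 023120.

[10] B. W. Zheng, E. K. Miller, I. R. Fiete, Mean-field theory of rich oscillatory dynamics in low-rank recurrent networks with activity-dependent adaptation, arXiv:2606.30366 (2026).

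[11] W. E. Lamb, Theory of an optical maser, Phys. Rev. 134 (1964) A1429.

[12] G. Yang, Tensor programs III: neural matrix laws, arXiv:2009.10685 (2020).

[13] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli, Infinite-width limit of deep linear neural networks, arXiv:2211.16980 (2022).

[14] U. Haagerup, An example of a non nuclear C\*-algebra which has the metric approximation property, Invent. Math. 50 (1979) 279.

[15] É. Janvresse, T. de la Rue, Y. Velenik, Pinning by a sparse potential, Stochastic Process. Appl. 115 (2005) 1323.

[16] J. Guckenheimer, P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*, Springer, 1983.

[17] C. A. Desoer, Slowly varying system $\dot x=A(t)x$, IEEE Trans. Automat. Control 14 (1969) 780.
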